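# Identification of minimal sets of covariates without the faithfulness assumption

Claude

*Autonomous unpublished manuscript*

Running headline: Minimal sets of covariates without faithfulness

## Abstract

Before a treatment effect is estimated non-parametrically, covariates are often discarded by testing their conditional independence from the treatment and from the outcome. Existing guarantees that the selected set is minimal assume faithfulness to a directed acyclic graph. In this paper we determine what these tests can establish when no graph is assumed. Under unconfoundedness and positivity alone, we describe exactly which test results can occur, and which families of sufficient sets can accompany them. The tests guarantee that a set is sufficient if and only if it can be reached from the full set by deleting *and adding* irrelevant covariates, while its own members are kept throughout. This yields all minimal sets, under a condition that is necessary as well as sufficient and is strictly weaker than faithfulness. Additions cannot be avoided: every procedure based on deletions may retain at least $p-2$ of $p$ covariates although the tests prove that none is needed. We also settle two readings of a conjecture of de Luna, Richardson and Waernbaum, and characterize the sets for which the tests guarantee a correct average treatment effect.

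Key words: Conditional independence, faithfulness, Markov boundary, minimal sets of covariates, unconfoundedness.

## 1 Introduction

This paper concerns observational studies in which a binary treatment is unconfounded given a large set of covariates. Non-parametric estimators of its effect can deteriorate as the number of covariates grows (Abadie and Imbens, 2006). One therefore looks for a subset that is still sufficient for unconfoundedness, and preferably minimal. A covariate may be dropped from a sufficient set if, given the others, it is independent of the treatment, or of the outcome within treatment groups (Stone, 1993, Robins, 1997). De Luna, Richardson and Waernbaum (2008) applied these two reductions once each, in either order, and obtained sets $Q_j$ and $Z_j$ for each potential outcome $Y_j$. Their main result (Propositions 10, 11, 13 and 14) is that these sets are identified, and are minimal if the distribution is faithful to a directed acyclic graph (DAG) satisfying two ancestral conditions. They conjectured that no other minimal set is identified without further assumptions. The strongest extension known to us is Theorem 2 of Guo, Lundborg and Zhao (2022). It removes the ancestral conditions by alternating the reductions until nothing changes, as in de Luna, Waernbaum and Richardson (2011). Faithfulness is still required, and at most two minimal sets are found.

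In this paper we dispense with the graph. Our main result, Theorem 8, gives necessary and sufficient conditions for test results and families of sufficient sets to come from one distribution. It leads to a description of all identified sets and of all minimal sets (Theorem 9). The description of minimal sets needs one assumption, which we show to be necessary. This assumption follows from faithfulness, but unlike faithfulness it is compatible with every possible result of the tests. It can hold when none of the sets selected by the earlier algorithms is minimal.

Two further works are close to ours. Pearl and Paz (2014) used the same independence statements to show that two sets give the same adjusted estimand, and characterized this relation for a known DAG. Our Proposition 7 is a conditional form of their argument; our contribution is its converse. Luo, Qin and Zhu (2024) estimate the whole family of sufficient sets under Gaussian or Gaussian copula assumptions. That family is a functional of the full observed distribution. Here, as in de Luna et al. (2008), identification means recovery through conditional independence tests.

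Section 2 introduces the model and the tests. Sections 3 and 4 contain the results, Section 5 gives two examples, and Section 6 is a discussion. The main construction is in the appendix.

## 2 Assumptions and tests

### 2.1 The Neyman-Rubin model

Let $T\in\{0,1\}$ be the treatment, $Y_0,Y_1$ real potential outcomes, and $Y=Y_T$ the observed outcome. The covariates are $X=(X_i)_{i\in I}$, $I=\{1,\dots,p\}$, and $X_U$ is the subvector indexed by $U\subseteq I$. By a *law* we mean a distribution of $(X,T,Y_0,Y_1)$ such that

(A.1) $Y_j\perp\!\!\!\perp T\mid X$ for $j=0,1$;

(A.2) $0<\Pr(T=1\mid X)<1$ almost surely;

(A.3) $X$ has a strictly positive density with respect to a product of probability measures.

The ranges of the covariates are not fixed in advance. A set $S$ is *$j$-sufficient* if $Y_j\perp\!\!\!\perp T\mid X_S$, and *$j$-minimal* if in addition no proper subset is $j$-sufficient.

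For integrable outcomes, the usual estimands are $\beta=E(Y_1-Y_0)$ and $\gamma=E(Y_1-Y_0\mid T=1)$. Put $\psi_j(S)=E\{E(Y\mid X_S,T=j)\}$. Estimators adjusting for $X_S$ target
$$\beta(S)=\psi_1(S)-\psi_0(S),\qquad \gamma(S)=E\{Y-E(Y\mid X_S,T=0)\mid T=1\}.$$

### 2.2 Treatment tests and outcome tests

For $V\subseteq U\subseteq I$, the statements available for testing are
$$T\perp\!\!\!\perp X_{U\setminus V}\mid X_V, \tag{1}$$
$$Y\perp\!\!\!\perp X_{U\setminus V}\mid X_V,\ T=j. \tag{2}$$
We work at the population level, where a test reports whether its statement holds.

By (A.2), the distribution of $X$ has the same null sets in both treatment groups. Statement (1) says that $\Pr(T=1\mid X_U)$ is almost surely a function of $X_V$. Statement (2) says the same of $\Pr(Y\le q\mid X_U,T=j)$ for every rational $q$. Under a product measure, conditioning on $X_V$ and then on $X_{V'}$ amounts to conditioning on $X_{V\cap V'}$. Hence, by (A.3), a bounded variable that is a function of $X_V$ and also of $X_{V'}$ is almost surely a function of $X_{V\cap V'}$.

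There are therefore sets $t(U),y_j(U)\subseteq U$, the Markov boundaries, such that (1) holds if and only if $t(U)\subseteq V$, and (2) holds if and only if $y_j(U)\subseteq V$. The *boundary maps* $t,y_0,y_1$ record the results of all the tests. The sets of de Luna et al. (2008, Table 1) are
$$Q_j=y_j(t(I)),\qquad Z_j=t(y_j(I)).$$

**Definition 1** *Two laws are equivalent if they have the same boundary maps. A set is identified for $Y_j$ under a law $P$ if it is $j$-sufficient under every law equivalent to $P$.*

A selection rule that uses only these tests, and returns a sufficient set under every law, can return only identified sets.

## 3 Reducing and enlarging the set of covariates

### 3.1 Preliminary results

We first describe the form that a boundary map must take.

**Definition 2** *A map $\phi$ on the subsets of $I$ is admissible if there is a list of distinct sets, beginning with $\emptyset$, such that $\phi(U)$ is the last member of the list contained in $U$.*

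An admissible map clearly satisfies
$$\phi(U)\subseteq V\subseteq U\quad\Longrightarrow\quad\phi(V)=\phi(U). \tag{3}$$

**Lemma 3** *A map $\phi$ with $\phi(U)\subseteq U$ is admissible if and only if it has a score, that is, a real function $r$, non-decreasing under inclusion, such that for $V\subseteq U$ we have $r(V)=r(U)$ exactly when $\phi(U)\subseteq V$.*

*Proof.* Given a list, let $r(U)$ be the position of $\phi(U)$. Given a score, list all sets by increasing score, breaking ties by decreasing cardinality. The last subset of $U$ is then $\phi(U)$. The sets listed before $\emptyset$ are never chosen and can be removed. ■

**Proposition 4** *The boundary maps of every law are admissible.*

*Proof.* Conditional expectation is an orthogonal projection, so $E\{\Pr(T=1\mid X_U)^2\}$ is a score for $t$. If $q_1,q_2,\dots$ enumerates the rationals, a score for $y_j$ is
$$\sum_k2^{-k}E\{\Pr(Y\le q_k\mid X_U,T=j)^2\mid T=j\}.\qquad■$$

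**Example 5** *Fix $d\in I$ and any family $\mathcal U$ of sets containing $d$. The map that deletes $d$ from the members of $\mathcal U$ and fixes all other sets is admissible. To see this, list the sets $V\not\ni d$ by increasing cardinality, and insert $V\cup\{d\}$ immediately after $V$ unless it belongs to $\mathcal U$.*

### 3.2 Linked sets

Given admissible maps $t,y_0,y_1$, let $\Gamma_j$ be the following undirected graph on the subsets of $I$. For $i\in U$, join $U$ to $U\setminus\{i\}$ if $i\notin t(U)$ or $i\notin y_j(U)$. A step along an edge thus deletes or adds one covariate that passes a test given the others.

**Definition 6** *A path in $\Gamma_j$ lies above $S$ if all its vertices contain $S$. The set $S$ is $j$-linked if a path above $S$ joins it to $I$. A family of sets is $j$-closed if it contains $I$, and contains $S$ whenever a path above $S$ joins $S$ to a member of the family.*

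Paths of length zero are allowed. Concatenating paths shows that the $j$-linked sets form the smallest $j$-closed family.

**Proposition 7** *Under every law, the $j$-sufficient sets form a $j$-closed family. Moreover, if $Y_j$ is integrable and some path in $\Gamma_j$ joins $U$ to $I$, then $\psi_j(U)=E(Y_j)$.*

*Proof.* Let $H$ be a bounded function of $Y_j$ and put $\mu_U=E(H\mid X_U,T=j)$. Consider an edge between $U$ and $V=U\setminus\{i\}$. If $i\notin y_j(U)$, then $\mu_U=\mu_V$. If $i\notin t(U)$, then
$$E(\mu_U\mid X_V)=E(\mu_U\mid X_V,T=j)=\mu_V.$$
Hence $E(\mu_U\mid X_S)$ is the same for all vertices $U$ of a path above $S$.

If the path runs from $S$ to a $j$-sufficient set $U$, then $\mu_U=E(H\mid X_U)$, and so $\mu_S=E(H\mid X_S)$. Since $T$ is binary and $H$ is arbitrary, $S$ is $j$-sufficient.

Every path lies above $\emptyset$, so $E(\mu_U)=E(\mu_I)=E(H)$ whenever $U$ is joined to $I$. Monotone convergence extends this to the positive and negative parts of $Y_j$. ■

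Note that the intermediate sets on the path need not be sufficient.

## 4 Identification of minimal sets of covariates

### 4.1 A complete characterization

Propositions 4 and 7 turn out to be the only constraints.

**Theorem 8** *Let $t,y_0,y_1$ be maps on the subsets of $I$, and let $\mathcal S_0,\mathcal S_1$ be families of subsets. There is a law with boundary maps $t,y_0,y_1$ whose $j$-sufficient sets are exactly the members of $\mathcal S_j$, $j=0,1$, if and only if the three maps are admissible and each $\mathcal S_j$ is $j$-closed. The law can be taken strictly positive on a finite product space, with binary outcomes.*

The proof is in the appendix. The theorem also holds for continuous covariates. Assign the values of each $X_i$ to the intervals of a partition of the real line, and replace each value by an independent draw from a positive density on its interval. This changes neither the test results nor the sufficient sets.

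### 4.2 Results on minimality

By a *minimal $j$-linked set* we mean a $j$-linked set with no $j$-linked proper subset. These sets are computed from the test results alone. For a law $P$ and a given $j$, consider the assumption

(A.4) every set that is $j$-minimal under $P$ is $j$-sufficient under all laws equivalent to $P$.

It excludes minimal sets that owe their sufficiency to a cancellation which the tests cannot detect.

**Theorem 9** *Let $P$ be any law and $j\in\{0,1\}$.*

*i) A set is identified for $Y_j$ if and only if it is $j$-linked.*

*ii) The $j$-minimal sets of $P$ are exactly the minimal $j$-linked sets if and only if (A.4) holds.*

*iii) Some law equivalent to $P$ satisfies (A.4).*

*iv) Under some law equivalent to $P$, every set is $j$-sufficient.*

*Proof.* Linked sets are identified by Proposition 7. Theorem 8 provides an equivalent law whose $j$-sufficient sets are exactly the $j$-linked sets. This proves i) and iii). Applying Theorem 8 to the family of all subsets gives iv).

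By i), (A.4) says that every $j$-minimal set is $j$-linked, so it is necessary in ii). Suppose that it holds. A $j$-minimal set is then linked, and it has no linked proper subset because linked sets are sufficient. Conversely, a minimal $j$-linked set is sufficient and so contains a $j$-minimal set. The latter is linked, and hence the two coincide. ■

Thus, with no assumption beyond (A.1)-(A.3), the minimal linked sets are exactly the identified sets from which the tests cannot justify any further removal. Part iv) shows that the tests never imply, by themselves, that a non-empty set is $j$-minimal. Part ii) gives the exact additional assumption under which they deliver all minimal sets.

We next verify that faithfulness implies (A.4). The argument uses the known fact that d-separating sets can be shrunk one vertex at a time; see Tian, Paz and Pearl (1998), and compare Guo et al. (2022, Thm 2).

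**Proposition 10** *Suppose that the distribution of $(Y_j,T,X)$, together with possible unobserved variables, is Markov and faithful to a DAG. Then every $j$-sufficient set is $j$-linked by a path of deletions from $I$, so that (A.4) holds. A $j$-sufficient set $U$ is $j$-minimal if and only if $t(U)=y_j(U)=U$.*

*Proof.* Let $S\subsetneq U$ both be $j$-sufficient, so that both d-separate $T$ and $Y_j$. Recall that d-separation is equivalent to separation in the moral graph of the ancestors of the variables involved (Lauritzen, 1996, Prop. 3.25). Let $M$ be this moral graph for $T,Y_j,X_U$. We claim that $X_{U\setminus\{i\}}$ separates $T$ from $Y_j$ in $M$ for some $i\in U\setminus S$.

If every member of $X_U$ is an ancestor of $\{T,Y_j\}\cup X_S$, then $X_S$ already separates them in $M$, and any $i$ will do. Otherwise let $X_i$ be the last member of $X_U$, in a topological order, that is not such an ancestor. It has no child among the vertices of $M$. Its neighbours in $M$ are therefore its parents, which are pairwise adjacent. Any path through $X_i$ can bypass it, and the claim follows.

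Consequently $X_{U\setminus\{i\}}$ separates $X_i$ from $T$ or from $Y_j$ in $M$. In the first case $i\notin t(U)$. In the second, $Y_j\perp\!\!\!\perp X_i\mid X_{U\setminus\{i\}}$, which gives $i\notin y_j(U)$ because $U$ is sufficient. So $U\setminus\{i\}$ is adjacent to $U$ in $\Gamma_j$, and is sufficient by Proposition 7. Iterating from $U=I$ proves the first statement. The argument also shows that a sufficient set that is not minimal admits a deletion. The converse follows from Proposition 7. ■

The earlier results are instances of the last statement. Under assumption (A.6) of de Luna et al. (2008), no set of other covariates separates a member of $t(I)$ from $T$ (their Lemma 17). Hence $t(Q_j)=Q_j$, while $y_j(Q_j)=Q_j$ by (3). The argument for $Z_j$ is symmetric. Guo et al. (2022) use the same graph for both potential outcomes and stop at a set fixed by the boundary maps.

Assumption (A.4) is much less restrictive than faithfulness. Under faithfulness, the independences among $T$ and $X$ are those of an ancestral graph on $p+1$ vertices (Richardson and Spirtes, 2002, Thm 4.18). There are four possibilities for each pair of vertices, and so at most $2^{p(p+1)}$ maps $t$. Example 5 alone gives $2^{2^{p-1}}$ admissible maps, and each of them arises from a law satisfying (A.4).

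### 4.3 Identification from some of the tests

A selection algorithm usually performs only a few of the tests. The characterization extends to this situation.

**Proposition 11** *Suppose that the results of some tests are known. Let $t^*(U)$ be the union of $\phi(U)$ over all admissible $\phi$ agreeing with the known treatment tests, and define $y_j^*$ likewise. A set is $j$-sufficient under all laws agreeing with the known results if and only if it is $j$-linked for the maps $t^*,y_j^*$.*

*Proof.* The sum of the scores of several admissible maps is a score for their union. Thus the starred maps are admissible, and they agree with the known results. Each edge that they define is present under every law agreeing with these results, so Proposition 7 gives one direction. For the other, Theorem 8 provides a law with the starred maps whose only sufficient sets are the linked ones. ■

We can now examine the conjecture that $Q_j$ and $Z_j$ are the only identified minimal sets. It is true if one uses only the four boundaries from which these sets are computed. Write $[V,U]=\{S:V\subseteq S\subseteq U\}$.

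**Proposition 12** *Let $A=t(I)$, $B=y_j(I)$, $Q_j=y_j(A)$ and $Z_j=t(B)$. A set is $j$-sufficient under all laws with these four boundaries if and only if it belongs to*
$$[A,I]\cup[Q_j,A]\cup[B,I]\cup[Z_j,B].$$
*In particular, every such set contains $Q_j$ or $Z_j$.*

*Proof.* By (3), the displayed sets are linked by deletions. For the converse, define $t'(U)=A$ on $[A,I]$, $t'(U)=Z_j$ on $[Z_j,B]$, and $t'(U)=U$ elsewhere. We give a list for $t'$, ordering each group of sets by increasing cardinality.

If $A\subseteq B$, then $Z_j=A$ by (3). List the sets not containing $A$, and then $A$. If $A\not\subseteq B$, list the subsets of $B$ not containing $Z_j$; then $Z_j$; then the sets that are not contained in $B$ and do not contain $A$; and finally $A$.

So $t'$ is admissible. Define $y_j'$ symmetrically. All edges defined by these maps lie within the four intervals, so no other set is linked. Apply Theorem 8 to the linked sets. ■

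If all the tests may be used, the conjecture is false, even under the assumptions of de Luna et al. (2008). Take a law faithful to
$$T\leftarrow\{X_1,X_2\}\leftarrow X_3\rightarrow\{X_4,X_5\}\rightarrow Y_j,$$
where an arrow to or from a pair stands for two arrows. Then $Q_j=\{1,2\}$ and $Z_j=\{4,5\}$. The smaller set $\{3\}$ is minimal, and it is identified by Proposition 10 and Theorem 9. Luo et al. (2024, Fig. 1) use a similar graph to exhibit a minimal set missed by the two algorithms.

### 4.4 Average treatment effects

An adjustment formula can be correct even if the set used is not sufficient. The sets for which the tests guarantee this have an equally simple description.

**Proposition 13** *Among the laws equivalent to $P$ that have integrable outcomes, $\beta(S)=\beta$ always holds if and only if $S$ lies in the connected component of $I$ in both $\Gamma_0$ and $\Gamma_1$. Likewise, $\gamma(S)=\gamma$ always holds if and only if $S$ lies in the connected component of $I$ in $\Gamma_0$.*

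The proof is in the appendix.

## 5 Examples

### 5.1 Deletions are not enough

Let $p\ge3$ and write $I=D\cup\{c,d\}$ with $|D|=p-2$. Let $t$ and $y=y_0=y_1$ fix every set, except that
$$t(I)=D\cup\{c\},\qquad t(D\cup\{d\})=D,\qquad t(\{d\})=\emptyset,$$
$$y(D\cup\{c\})=D,\qquad y(U)=\{d\}\ \text{ for }\{d\}\subseteq U\subseteq D\cup\{d\}.$$
The map $t$ is admissible by Example 5. For $y$, list the sets that contain neither $d$ nor all of $D$; then $D$; then $\{d\}$; then the sets containing both $c$ and $d$. Each group is ordered by increasing cardinality. By Theorem 8, some law has these maps.

Deletions from $I$ reach only $D\cup\{c\}$ and $D$. We have $Q_j=D$ and $Z_j=D\cup\{c\}$, and both iterations of Guo et al. (2022) stop at $D$. However, $\Gamma_j$ contains the path
$$I,\quad D\cup\{c\},\quad D,\quad D\cup\{d\},\quad\dots,\quad\{d\},\quad\emptyset .$$
Under every law with these maps, therefore, $Y_j\perp\!\!\!\perp T$ and (A.4) holds. Every procedure based on deletions retains at least $p-2$ covariates, whereas Theorem 9 returns the empty set.

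Now modify the example by putting $t(\{d\})=\{d\}$. The smallest identified set becomes $D$. Nevertheless, by Proposition 13, adjusting for the single covariate $X_d$ gives the correct $\beta$ and $\gamma$.

### 5.2 The number of tests

The graph $\Gamma_j$ can be drawn with $p2^p$ tests, and an exponential number is unavoidable in the worst case. Let $t(U)=U\cap\{d\}$, let $y_j$ be as in Example 5, and let $y_{1-j}$ be the identity. If $\mathcal U$ is empty, the only minimal $j$-linked set is $\{d\}$. If $\mathcal U$ has one member, it is $\emptyset$. There are $2^{p-1}$ choices of this member, and each test distinguishes at most one of them from the empty family. A deterministic rule that always returns a minimal linked set thus needs at least $2^{p-1}$ tests for some law.

## 6 Discussion

We have characterized everything that treatment tests and outcome tests imply about sufficient and minimal sets under unconfoundedness and positivity. Faithfulness plays two roles in the earlier theory. It rules out undetectable cancellations, and it makes deletions enough to find a minimal set. Assumption (A.4) retains only the first role.

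The results concern population test results and do not give a finite sample guarantee. The converse statements also rely on the ranges of the covariates being unrestricted, and further implications can hold for binary or Gaussian covariates. We do not know whether additional tests of independence among the covariates themselves would identify more sets.

## A Constructing a law with prescribed test results

### A.1 Preliminaries

Fix $j$ and admissible maps $t$ and $y_j$, with lists $A_0=\emptyset,A_1,\dots,A_m$ and $B_0=\emptyset,B_1,\dots,B_n$. Define $a(U)$ and $b(U)$ by $t(U)=A_{a(U)}$ and $y_j(U)=B_{b(U)}$. In particular, $a(I)=m$ and $b(I)=n$.

A *sign* is a variable with values $\pm1$. Let $R$ be the distribution of three independent groups of signs:

- a Markov chain $\xi_1,\dots,\xi_m$, with $\xi_1$ uniform and $E_R(\xi_{a+1}\mid\xi_a)=\xi_a/2$;
- a chain $\eta_1,\dots,\eta_n$ of the same kind;
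- independent uniform signs $\sigma_S$, one for each non-empty $S\subseteq I$.

Put $\sigma_\emptyset=1$. Attach $\xi_a$ to the set $A_a$, $\eta_b$ to $B_b$, and $\sigma_S$ to $S$. A sign is *visible* from $U$ if its set is contained in $U$, and $\mathcal F_U$ is the $\sigma$-field of the visible signs. The three groups remain independent given $\mathcal F_U$.

Put $u_0=v_0=0$, and $u_a=2^{a-m}\xi_a$, $v_b=2^{b-n}\eta_b$ for $a,b\ge1$. Define
$$\rho_U=u_m-u_{a(U)},\qquad \tau_U=v_n-v_{b(U)}.$$
The last visible signs of the two chains, if any, have indices $a(U)$ and $b(U)$. The Markov property thus gives
$$E_R(\rho_U\mid\mathcal F_U)=E_R(\tau_U\mid\mathcal F_U)=0. \tag{4}$$

Since $R$ has full support, $u_1,\dots,u_m$ are linearly independent. Let $f_1,\dots,f_m$ be the dual basis of their span, so that $E_R(f_au_k)=1\{a=k\}$. Let $g_1,\dots,g_n$ be dual to $v_1,\dots,v_n$ in the same way.

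**Lemma 14** *For every $U$ and $1\le a\le m$:*

*i) $E_R(f_a\mid\mathcal F_U)=0$ if $A_a\not\subseteq U$;*

*ii) $E_R(f_a\rho_U\mid\mathcal F_U)=1\{a=m\}-1\{a=a(U)\}$.*

*The corresponding statements hold for $g_b$ and $\tau_U$.*

*Proof.* The distribution of the chain is unchanged if all its signs are reversed. Hence $E_R(\xi_k\mid\mathcal F_U)$ is an odd function of the visible signs of the chain. By the Markov property it involves at most two of them, and an odd function of at most two signs is linear. So $E_R(f_a\mid\mathcal F_U)$ is the orthogonal projection of $f_a$ on the span of the visible $u_k$. This vanishes if $\xi_a$ is not visible, which proves i).

For ii), put $l=a(U)$ and consider $E_R(\xi_k\rho_U\mid\xi_1,\dots,\xi_l)$. It is constant if $l=0$, and zero if $k\le l$. If $k>l\ge1$, it is an even function of $\xi_l$ alone, and so again constant. All visible signs of the chain are among $\xi_1,\dots,\xi_l$. Therefore $E_R(f_a\rho_U\mid\mathcal F_U)$ is the constant $E_R(f_a\rho_U)$, which has the stated value by duality. ■

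### A.2 The construction

A *$j$-potential at $S$* is a real function $\kappa$ on the supersets of $S$ that satisfies $\kappa(S)=0$ and is constant along paths of $\Gamma_j$ above $S$.

**Lemma 15** *Let $t,y_0,y_1$ be admissible, and let $\kappa_j^S$ be a $j$-potential at $S$ for each $j$ and $S$. There is a strictly positive law on a finite product space, with binary outcomes and boundary maps $t,y_0,y_1$, such that for all $j$ and $U$:*

*i) $U$ is $j$-sufficient if and only if $\kappa_j^S(U)=\kappa_j^S(I)$ for all $S\subseteq U$;*

*ii) $\psi_j(U)=E(Y_j)$ if and only if $\kappa_j^\emptyset(U)=\kappa_j^\emptyset(I)$.*

*Proof.* In Steps 1 to 3 we fix $j$ and write $\kappa^S=\kappa_j^S$.

*Step 1: coupling the chains.* For $0\le a\le m$ and $0\le b\le n$, put
$$K^S(a,b)=\kappa^S(S\cup A_a)+\kappa^S(S\cup B_b)-\kappa^S(S\cup A_a\cup B_b).$$
This vanishes if $a=0$ or $b=0$. Let $S\subseteq U$. By (3), $\kappa^S$ is constant on $[S\cup t(U),U]$ and on $[S\cup y_j(U),U]$. Applying this to $U$ and to $I$ gives
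$$K^S(a(U),b)=K^S(m,b)=\kappa^S(S\cup B_b)\qquad\text{if }B_b\subseteq U, \tag{5}$$
$$K^S(a,b(U))=K^S(a,n)=\kappa^S(S\cup A_a)\qquad\text{if }A_a\subseteq U. \tag{6}$$

Choose $\varepsilon>0$ so small that
$$L=1+\varepsilon\sum_{S\subseteq I}\sigma_S\sum_{a=1}^m\sum_{b=1}^nK^S(a,b)f_ag_b$$
is strictly positive. We have $E_R(L)=1$. Let $R^*$ have density $L$ with respect to $R$, and write $E^*$ for its expectation.

Note that $E_R(\sigma_S\mid\mathcal F_U)=\sigma_S1\{S\subseteq U\}$. By (4), Lemma 14 and (5),
$$E_R(L\rho_U\mid\mathcal F_U)=\varepsilon\sum_{S\subseteq U}\sigma_S\sum_{b\ge1:\,B_b\subseteq U}\{K^S(m,b)-K^S(a(U),b)\}E_R(g_b\mid\mathcal F_U)=0.$$
Likewise, (6) gives $E_R(L\tau_U\mid\mathcal F_U)=0$. Hence
$$E^*(u_m\mid\mathcal F_U)=u_{a(U)},\qquad E^*(v_n\mid\mathcal F_U)=v_{b(U)}. \tag{7}$$

Applying (4) and Lemma 14 ii) to both chains, we also find
$$E_R(L\rho_U\tau_U\mid\mathcal F_U)=\varepsilon\sum_{S\subseteq U}\sigma_S\{K^S(m,n)-K^S(a(U),n)-K^S(m,b(U))+K^S(a(U),b(U))\}.$$
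The last two terms cancel by (5). By (6), $K^S(a(U),n)=\kappa^S(S\cup t(U))=\kappa^S(U)$, and in particular $K^S(m,n)=\kappa^S(I)$. Therefore
$$C_U:=\mathrm{cov}^*(u_m,v_n\mid\mathcal F_U)=\frac{\varepsilon}{E_R(L\mid\mathcal F_U)}\sum_{S\subseteq U}\sigma_S\{\kappa^S(I)-\kappa^S(U)\}. \tag{8}$$

*Step 2: the covariates.* We use the standard device of secret sharing; see Ito, Saito and Nishizeki (1989). Draw the signs from $R^*$. Write each sign attached to a non-empty set $V$ as a product of $|V|$ signs, called shares, one for each $i\in V$. The factorizations are chosen uniformly and independently. Let $X_i$ be the vector of all shares given to $i$.

Every configuration of shares has positive probability. The vector $X_U$ determines the signs visible from $U$. Given all the signs, any incomplete collection of shares of one sign is uniformly distributed. The conditional distribution of $X_U$ thus depends only on the visible signs. It follows that, for functions of the signs, conditioning on $X_U$ is the same as conditioning on $\mathcal F_U$.

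*Step 3: the treatment and one outcome.* Let $\pi(x)$ be the probability function of $X$ from Step 2. Define a new distribution by
$$\Pr(X=x,T=j)=\tfrac12\pi(x),\qquad \Pr(X=x,T=1-j)=\tfrac12\pi(x)\{1+u_m(x)/2\}.$$
By (7) with $U=\emptyset$, each treatment group has probability $1/2$. Given $(X,T)$, let $Y_j$ be a sign with mean $v_n/2$. This distribution is strictly positive, and $Y_j\perp\!\!\!\perp T\mid X$. By (7),
$$\frac{\Pr(T=1-j\mid X_U)}{\Pr(T=j\mid X_U)}=1+\frac{u_{a(U)}}2,\qquad E(Y_j\mid X_U,T=j)=\frac{v_{b(U)}}2. \tag{9}$$
These functions depend on exactly the covariates in $t(U)$ and in $y_j(U)$, respectively. The boundary maps are therefore $t$ and $y_j$.

The marginal distribution of $X$ has density $1+u_m/4$ with respect to $\pi$. Hence
$$E(Y_j\mid X_U)-E(Y_j\mid X_U,T=j)=\frac{C_U}{4+u_{a(U)}}. \tag{10}$$
Since $T$ and $Y_j$ are binary, $U$ is $j$-sufficient if and only if $C_U$ vanishes identically. The $\sigma_S$ are linearly independent, so (8) gives i). The distribution of $X_U$ has density $1+u_{a(U)}/4$ with respect to its distribution under $\pi$. Taking expectations in (10) therefore gives
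$$E(Y_j)-\psi_j(U)=\tfrac14E^*(C_U)=\tfrac{\varepsilon}{4}\{\kappa^\emptyset(I)-\kappa^\emptyset(U)\},$$
which proves ii).

*Step 4: both outcomes.* We now have distributions of $(X^{(0)},T,Y_0)$ and $(X^{(1)},T,Y_1)$, each with $\Pr(T=1)=1/2$. Combine them by making $(X^{(0)},Y_0)$ and $(X^{(1)},Y_1)$ independent given $T$, and put $X_i=(X_i^{(0)},X_i^{(1)})$. The result is strictly positive.

The conditional distribution of $Y_j$ given $(X_U,T)$ equals that given $(X_U^{(j)},T)$. So (A.1) holds, and the map $y_j$, the $j$-sufficient sets and the values $\psi_j(U)$ are unchanged. The odds of treatment given $X_U$ are the product of the odds given $X_U^{(0)}$ and given $X_U^{(1)}$. These are positive functions of disjoint sets of shares, so their product is free of $X_i$ if and only if both factors are. By (9), the treatment boundary map is still $t$. ■

### A.3 Proof of Theorem 8 and Proposition 13

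*Proof of Theorem 8.* Necessity follows from Propositions 4 and 7. For sufficiency, we apply Lemma 15. If $S\in\mathcal S_j$, let $\kappa_j^S=0$. If $S\notin\mathcal S_j$, let $\kappa_j^S(U)=0$ when a path above $S$ joins $U$ to $S$, and $\kappa_j^S(U)=1$ otherwise. These are $j$-potentials.

Because $\mathcal S_j$ is $j$-closed, for $S\notin\mathcal S_j$ we have $\kappa_j^S=1$ at every member of $\mathcal S_j$ containing $S$, including $I$. Thus every $U\in\mathcal S_j$ satisfies the condition in Lemma 15 i). If $U\notin\mathcal S_j$, then $\kappa_j^U(U)=0$ and $\kappa_j^U(I)=1$, so $U$ is not $j$-sufficient. ■

*Proof of Proposition 13.* Since $Y_0-E(Y\mid X_S,T=0)$ has mean zero among the untreated,
$$\gamma(S)-\gamma=\{E(Y_0)-\psi_0(S)\}/\Pr(T=1).$$
Both conditions are therefore sufficient by Proposition 7.

Conversely, suppose that $S$ lies outside the component of $I$ in $\Gamma_j$. Let $\kappa_j^\emptyset$ be the indicator of that component minus its value at $\emptyset$, and let all other potentials be zero. Lemma 15 gives a law equivalent to $P$ with $\psi_j(S)\ne E(Y_j)$ and $\psi_{1-j}(S)=E(Y_{1-j})$. Under this law $\beta(S)\ne\beta$, and if $j=0$ then also $\gamma(S)\ne\gamma$. ■
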